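\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\RDP}{\mathcal{RDP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}:\ }

\title{On a Simple Proof of the Rate-Distortion-Perception Bounds\\
for Sequential Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-shot sequential compression of a first-order Markov source under per-frame distortion and self-adaptive perception constraints. Salehkalaibar et al.\ showed that a mutual-information region describes the achievable rates to within $\log(R+1)+5$ bits per frame. We give a short proof of this theorem, with the same constant and for general alphabets. The proof does not invoke the strong functional representation lemma or any other channel simulation theorem. It rests on a rejection sampler that cuts the density ratio into layers of unit thickness and tries one shared sample per layer. A telescoping product shows that the sampler is exact, and the selected index is bounded by construction. We also show that the companion theorem on Gauss-Markov sources is false as stated, because identity reconstruction maps can be suboptimal, and we prove a corrected version.
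\end{abstract}

\section{Introduction}

A low-latency video codec must describe each frame before it sees the next, and its output should be both accurate and realistic. \citet{BM19} formalized the tension between these goals as the rate-distortion-perception (RDP) tradeoff, and \citet{TW21} proved a coding theorem for it. The sequential problem was studied by \citet{S23} for perception loss functions (PLFs) based on joint or framewise distributions. \citet{S25} then introduced the self-adaptive loss (PLF-SA), which compares a frame with its reconstruction jointly with the earlier reconstructions. Their main coding theorem (Theorem~3.2 of that paper) approximates the operational rate region of every first-order Markov source. \citet{SH26} give a sum-rate analogue for a conditional form of the loss.

In all of these coding theorems, the difficult step is delegated to the strong functional representation lemma (SFRL) of \citet{LE18}. The shortest proof of the SFRL known to us selects a point of a Poisson process, bounds the conditional mean of its rank \citep{LA21}, and turns this into an entropy bound \citep{Li24}. Greedy rejection sampling \citep{HJMR10,FT23} avoids point processes, but it needs recursively defined levels, a termination argument and a separate estimate of the index. Ordinary rejection sampling suffices when the density ratio is bounded \citep{PK25,HALF26}, a condition that Gaussian test channels violate. The latest general results \citep{FHAL26,Li26} return to Poisson processes and obtain sharper constants.

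In this work, we prove the theorem of \citet{S25} directly. Our contributions are the following.
\begin{itemize}
\item \emph{An Elementary Inner Bound}: We replace the SFRL by a sampler with a closed-form acceptance rule and by an explicit code for two integers. Their analysis consists of a telescoping product, Jensen's inequality and the bound $2^\theta\le 1+\theta$ on $[0,1]$. The whole proof of the theorem, outer bound included, is contained in Sections~\ref{sec:sampler}--\ref{sec:code} and Appendix~\ref{app:operational}.
\item \emph{A Correction for Gauss-Markov Sources}: Theorem~3.3 of \citet{S25} asserts that Gaussian representations with identity reconstruction maps attain the entire information region. We give a counterexample. We then show that Gaussian representations with linear maps do attain it. The proof of the main theorem does not depend on this part.
\end{itemize}

The ingredients of the sampler have precedents. The closest construction is that of \citet{HJMR10}, which also spends one sample on each horizontal layer of the density ratio, with layers of shrinking thickness. Describing a sample with the help of its height under the density appears in \citet{BR14}, \citet{BG14} and \citet{PK25}. Our acceptance rule is the one-item ``magician'' rule of \citet{Alaei14}, known in online contention resolution \citep{LS18}, which serves every candidate with probability exactly $1/2$. The integer code combines those of \citet{Golomb66} and \citet{Elias75}, and the estimate $\E\log(1+r)\le I+1$ for the density ratio $r$ is as in \citet{Li24}. What we have not seen before is the combination of unit layers, the magician rule and restarts. Our outer bound is a condensed form of the standard argument \citep{Wit79,SST22,S25}.

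\section{System Model}

The frames $X_1,\ldots,X_T$ take values in $\mathbb{R}^d$ and form a Markov chain. \citet{S25} state their results for $T=3$; we allow any $T$. We write $X^j=(X_1,\ldots,X_j)$, and $\eqd$ denotes equality in distribution. Logarithms are binary, all alphabets are standard Borel, and the tuples $\sR,\sD,\sP$ have finite nonnegative entries. Operations on tuples act entrywise.

The two terminals share a random variable $K$ that is independent of the source. At step $j$, the encoder maps $(X^j,K)$ to a binary string $M_j$, possibly using private randomness. The decoder maps $(M^j,K)$ to $\hat X_j\in\hat{\mathcal X}_j\subseteq\mathbb{R}^d$. For each value of $(M^{j-1},K)$, the possible strings $M_j$ form a prefix-free set, as in the proofs of \citet{S25}. The reconstructions must satisfy
\begin{equation}\label{eq:fidelity}
\E\|X_j-\hat X_j\|^2\le D_j,\qquad
\phi_j\big(P_{\hat X^{j-1}X_j},P_{\hat X^{j}}\big)\le P_j,\qquad j=1,\ldots,T,
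\end{equation}
where $\phi_j$ is an arbitrary nonnegative function of two distributions.

\begin{definition}[Operational RDP Region]
We call $(\sR,\sD,\sP)$ \emph{achievable} if some code satisfies \eqref{eq:fidelity} and has expected message lengths $\E[\ell(M_j)]\le R_j$ for all $j$. The closure of $\{\sR:(\sR,\sD,\sP)\text{ is achievable}\}$ is denoted by $\mathcal R^o(\sD,\sP)$.
\end{definition}

In the \emph{Gauss-Markov model}, $X_1\sim\mathcal N(0,\sigma^2)$ and $X_{j+1}=\rho X_j+G_j$, where $\sigma>0$ and $0\le\rho\le1$. The innovation $G_j\sim\mathcal N(0,q)$ is independent of $X^j$, with $q=(1-\rho^2)\sigma^2$. In this model, $\hat{\mathcal X}_j=\mathbb R$ and $\phi_j$ is the squared Wasserstein distance $W_2^2$.

\section{RDP Regions}

We first state the bounds for general Markov sources and then turn to the Gaussian case. The representation $U_j$ below is written $X_{r,j}$ by \citet{S25}.

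\begin{definition}[Information RDP Region]\label{def:info}
A tuple $(\sR,\sD,\sP)$ belongs to $\RDP$ if there are random variables $U_1,\ldots,U_T$ and reconstructions $\hat X_j=\eta_j(U^j)$, with $\hat X_T=U_T$, such that \eqref{eq:fidelity} holds and, for every $j$,
\begin{gather}
I(X_j;U_j|U^{j-1})\le R_j,\label{eq:rate}\\
U_j\to(X_j,U^{j-1})\to(X_i)_{i\ne j}.\label{eq:markov}
\end{gather}
The closure of $\{\sR:(\sR,\sD,\sP)\in\RDP\}$ is denoted by $\mathcal R(\sD,\sP)$.
\end{definition}

\begin{theorem}[\citealp{S25}]\label{thm:main}
Let the source be first-order Markov. For every $(\sD,\sP)$ and every $\sR\in\mathcal R(\sD,\sP)$,
\begin{equation}\label{eq:main}
\sR+\log(\sR+1)+5\in\mathcal R^o(\sD,\sP)\subseteq\mathcal R(\sD,\sP).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:operational}, which uses the two lemmas of Section~\ref{sec:analysis}.
\end{proof}

One point about closures needs care. The proof in \citet{S25} works with codes that meet $(\sD,\sP)$ exactly, as we do. Their printed definition, however, first closes the set of achievable tuples in all three of $\sR,\sD,\sP$. This can enlarge $\mathcal R^o(\sD,\sP)$. The inner bound is then implied by ours, while the outer bound needs a regularity condition, which $W_2^2$, total variation and relative entropy all satisfy.

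\begin{proposition}\label{prop:closure}
Suppose that each $\hat{\mathcal X}_j$ is closed and each $\phi_j$ is jointly lower semicontinuous under weak convergence. Then every limit of achievable tuples lies in $\RDP$, so \eqref{eq:main} also holds for the enlarged operational region. For arbitrary $\phi_j$, the enlarged region need not be contained in $\mathcal R(\sD,\sP)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:closure}.
\end{proof}

For the Gauss-Markov model, Theorem~3.3 of \citet{S25} states that one may always take $U_j=\hat X_j$, jointly Gaussian with the source. This fails because a representation can hold information that the decoder does not display until a later frame.

\begin{proposition}\label{prop:counter}
In the Gauss-Markov model with $T=3$ and any $\rho\in(0,1]$, some tuple of $\RDP$ cannot be attained with $U_j=\hat X_j$ for all $j$.
\end{proposition}

The following two statements hold in its place.

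\begin{theorem}\label{thm:gauss}
In the Gauss-Markov model, let $(\sR,\sD,\sP)\in\RDP$.
\begin{enumerate}
\item[(i)] The tuple is attained with linear maps $\eta_j$ and with representations $U_j$ of dimension at most two that are jointly Gaussian with the source.
\item[(ii)] Jointly Gaussian representations with $U_j=\hat X_j$ attain $(\sR',\sD,\sP)$ for some $\sR'$ such that $\sum_{i\le j}R_i'\le\sum_{i\le j}R_i$ for every $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:counter} and Theorem~\ref{thm:gauss} are proved in Appendix~\ref{app:gauss}.
\end{proof}

Thus, identity maps suffice when unused rate may be carried forward to later frames.

\section{Rate Analysis for Layered Rejection Sampling}\label{sec:analysis}

In this section, we treat a single step. Both terminals know a distribution $Q$. The encoder also knows a target distribution $\mu$ with density $r=d\mu/dQ$, which may be unbounded. Its task is to point to a shared sample whose law is $\mu$.

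\subsection{Exactness of the Sampler}\label{sec:sampler}

Cut $r$ into layers of unit thickness, and let $s_n$ be the mass of the first $n$ layers:
\[
r_n=\min\{r,n\}-\min\{r,n-1\},\qquad s_n=\int\min\{r,n\}\,dQ .
\]
Then $r_n$ and $s_n$ lie in $[0,1]$, $s_0=0$ and $\sum_{n\ge1}r_n=r$. The terminals share an array $(Y_{i,n})_{i,n\ge1}$ of independent samples from $Q$. Using independent coins, the encoder
\begin{equation}\label{eq:rule}
\text{marks entry $(i,n)$ with probability }\ \frac{r_n(Y_{i,n})}{2-s_{n-1}} .
\end{equation}
This is a probability because the denominator is at least $1$. Let $A$ be the first row that contains a mark, let $N$ be the first marked column of that row, and put $Y=Y_{A,N}$.

\begin{lemma}\label{lem:sampler}
The pair $(A,N)$ exists almost surely. Moreover, $Y\sim\mu$, $\E[A]=2$, and $N<r(Y)+1$ almost surely.
\end{lemma}

\begin{proof}
The entries are marked independently, and an entry of column $m$ is unmarked with probability
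\[
1-\frac{s_m-s_{m-1}}{2-s_{m-1}}=\frac{2-s_m}{2-s_{m-1}} .
\]
Hence, the probability that a given row has its first mark in column $n$, at a sample lying in a set $B$, is
\begin{equation}\label{eq:telescope}
\Bigg(\prod_{m=1}^{n-1}\frac{2-s_m}{2-s_{m-1}}\Bigg)\int_B\frac{r_n}{2-s_{n-1}}\,dQ=\frac12\int_B r_n\,dQ .
\end{equation}
The sum over $n$ is $\mu(B)/2$. So each row contains a mark with probability $1/2$, and $\Pr(A=i,\,Y\in B)=2^{-i}\mu(B)$. This gives all the claims except the last. Finally, a mark in column $N$ requires $r_N(Y)>0$, which means $r(Y)>N-1$.
\end{proof}

\subsection{Length of the Message}\label{sec:code}

\begin{lemma}\label{lem:code}
For every $t\ge1$, there is a prefix-free code for pairs of positive integers whose expected length is at most $t+\log t+4$ whenever $\E[A]=2$ and $\E[\log N]\le t$.
\end{lemma}

\begin{proof}
Write $\log t=b+\theta$ with $b$ an integer and $0\le\theta<1$, and let $L=\lfloor\log N\rfloor$. Send, in this order,
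\begin{itemize}
\item $A$ in unary, using $A$ bits;
\item $\lfloor L/2^b\rfloor$ in unary, using $\lfloor L/2^b\rfloor+1$ bits;
\item $L\bmod 2^b$ in binary, using $b$ bits;
\item the $L$ binary digits of $N$ that follow its leading one.
\end{itemize}
Reading from the left, the decoder knows where each field ends, so the code is prefix-free. Since $\E[L]\le t$ and $t/2^b=2^\theta\le1+\theta$, the expected length is at most
\[
2+(2^\theta+1)+b+t\le t+\log t+4.\qedhere
\]
\end{proof}

\subsection{Comparison with Earlier Samplers}

\begin{table}[t]
\centering
\caption{What each step of the inner bound requires, for general alphabets.}
\label{tab:compare}
\medskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{0.25\linewidth}|p{0.25\linewidth}|p{0.19\linewidth}|}
\hline
 & Poisson representation & Greedy rejection & Unit layers\\
\hline
Selection & Minimum over a marked Poisson process & Levels defined by a recursion & Formula \eqref{eq:rule}\\
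\hline
Exactness & Poisson mapping theorem & Induction and a limit argument & Product \eqref{eq:telescope}\\
\hline
Size of the index & Conditional law of the other points & Estimate through survival probabilities & $N<r(Y)+1$ by construction\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the three samplers. The greedy sampler must succeed within a single row. Its probability of reaching column $n$ therefore tends to zero, and its layers must become thinner at the same pace. This is what makes the recursion and the index estimate necessary. Rule \eqref{eq:rule} lets a row fail half of the time. Every column is then reached with probability at least $1/2$, so the layers can keep unit thickness and the column number is simply a height. The price is two bits, on average, for the row number.

The code of Lemma~\ref{lem:code} depends only on the rate budget. We therefore need neither a maximum-entropy bound nor a family of Shannon codes indexed by the past and the common randomness. On the other hand, the Poisson analyses give smaller constants than Theorem~\ref{thm:main} asks for \citep{Li26}. Our encoder also inspects infinite rows, so it is not meant as a practical algorithm.

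\section{Conclusions}

The RDP bounds for Markov sources under PLF-SA follow, with their original constant, from a rejection sampler whose analysis is one telescoping product. The argument uses the fidelity constraints only through the laws of $(X_j,\hat X^j)$, so it applies to any other constraints on these laws. For Gauss-Markov sources, Gaussian representations are optimal, but under per-frame rate constraints they cannot always be identified with the reconstructions.

\section*{Impact Statement}
This work is mathematical. It simplifies one coding theorem and corrects another, and we foresee no direct societal effects.

\appendix

\section{Operational RDP Region}\label{app:operational}

We prove the two implications
\begin{align}
(\sR,\sD,\sP)\in\RDP\ &\Longrightarrow\ (\sR+\log(\sR+1)+5,\sD,\sP)\text{ is achievable},\label{eq:inner}\\
(\sR,\sD,\sP)\text{ is achievable}\ &\Longrightarrow\ (\sR,\sD,\sP)\in\RDP.\label{eq:outer}
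\end{align}
Theorem~\ref{thm:main} follows by taking closures in $\sR$, since $\sR\mapsto\sR+\log(\sR+1)+5$ is continuous.

\step{Proof of \eqref{eq:inner} (Inner Bound)}
Fix a joint law of $(X^T,U^T)$ as in Definition~\ref{def:info}. At step $j$, suppose that both terminals hold $U^{j-1}$. They run the sampler of Section~\ref{sec:sampler} with
\[
Q=P_{U_j|U^{j-1}},\qquad \mu=P_{U_j|X_jU^{j-1}} .
\]
Since $I(X_j;U_j|U^{j-1})$ is finite, the density $r=d\mu/dQ$ exists almost surely and can be chosen jointly measurable in its argument and in $(X_j,U^{j-1})$.

The common randomness $K$ consists of two independent uniform variables for each triple $(j,i,n)$. The first produces $Y_{i,n}\sim Q$ by the quantile transform, after the alphabet is identified with a Borel subset of $\mathbb R$. The second is the coin in \eqref{eq:rule}. The encoder sends $(A,N)$ using Lemma~\ref{lem:code} with $t=R_j+1$. On the null event where this pair is undefined, it sends $(1,1)$. Both terminals set $U_j=Y_{A,N}$, and the decoder outputs $\eta_j(U^j)$.

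The uniform variables of step $j$ are independent of $(X^T,U^{j-1})$. By Lemma~\ref{lem:sampler}, the conditional law of $U_j$ given $(X^T,U^{j-1})$ is therefore $\mu$, which is what \eqref{eq:markov} prescribes. By induction, the code reproduces the fixed law of $(X^T,U^T)$, so \eqref{eq:fidelity} holds. For the rate, we have
\begin{align}
\E[\log N]&\le\E[\log r(U_j)]+\E\Big[\log\Big(1+\frac1{r(U_j)}\Big)\Big]\label{eq:r1}\\
&\le I(X_j;U_j|U^{j-1})+\log\Big(1+\E\Big[\frac1{r(U_j)}\Big]\Big)\label{eq:r2}\\
&\le R_j+1,\label{eq:r3}
\end{align}
where
\begin{itemize}
\item \eqref{eq:r1} uses $N<r(U_j)+1$;
\item \eqref{eq:r2} uses the definition of conditional mutual information and Jensen's inequality;
\item \eqref{eq:r3} uses \eqref{eq:rate} and $\int r^{-1}\,d\mu=Q(r>0)\le1$.
\end{itemize}
As $\E[A]=2$, Lemma~\ref{lem:code} gives $\E[\ell(M_j)]\le R_j+\log(R_j+1)+5$.\qed

\step{Proof of \eqref{eq:outer} (Outer Bound)}
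Given a code, put $V_j=(M_j,K)$, so that $\hat X_j$ is a function of $V^j$. The code is prefix-free and $K$ is independent of $X_1$. Hence,
\begin{equation}\label{eq:converse}
R_j\ge H(M_j|M^{j-1},K)\ge I(X_j;V_j|V^{j-1}).
\end{equation}
Moreover, $V^j$ is computed from $X^j$ and from randomness independent of the source. Since the source is Markov,
\begin{equation}\label{eq:causal}
V^j\to X_j\to X_{j+1},\qquad j<T.
\end{equation}
The following lemma now gives \eqref{eq:outer}.

\begin{lemma}\label{lem:forget}
Suppose that $V^T$ satisfies \eqref{eq:causal} and $I(X_j;V_j|V^{j-1})\le R_j$ for all $j$, and that some reconstructions $\hat X_j=\eta_j(V^j)$ satisfy \eqref{eq:fidelity}. Then $(\sR,\sD,\sP)\in\RDP$.
\end{lemma}

\begin{proof}
We may replace $V_T$ by $\hat X_T$, since this cannot increase the last mutual information. Given the source, generate $U_1,\ldots,U_T$ in order, drawing $U_j$ from $P_{V_j|X_jV^{j-1}}(\cdot\,|X_j,U^{j-1})$ with fresh randomness. Then \eqref{eq:markov} holds. Also, $U^j$ is computed from $X^j$ and independent randomness, so $U^T$ satisfies \eqref{eq:causal} too. For each $j$,
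\[
(X_j,U^{j-1})\eqd(X_j,V^{j-1})\ \Longrightarrow\ (X_j,U^j)\eqd(X_j,V^j)\ \Longrightarrow\ (X_{j+1},U^j)\eqd(X_{j+1},V^j).
\]
The first implication applies the kernel $P_{V_j|X_jV^{j-1}}$ to both sides. The second, for $j<T$, applies $P_{X_{j+1}|X_j}$ and uses \eqref{eq:causal}. The premise is trivial for $j=1$, so $(X_j,U^j)\eqd(X_j,V^j)$ for every $j$. The rate, distortion and perception constraints of step $j$ depend only on this law.
\end{proof}

\section{Gauss-Markov Source Model}\label{app:gauss}

\step{Proof of Proposition~\ref{prop:counter}}
By scaling, let $\sigma=1$. Put $a=\rho/\sqrt2\in(0,1)$ and consider
\[
\sR=(\tfrac12,0,0),\qquad \sD=(2,\,2(1-a),\,2),\qquad \sP=(0,0,0).
\]
Let $Z,Z',Z''$ be independent standard Gaussians, independent of the source, and let $S=(X_1+Z)/\sqrt2$. Take $U_1=(S,Z')$, $U_2$ constant, and
\[
\hat X_1=Z',\qquad \hat X_2=S,\qquad \hat X_3=U_3=\rho aS+\sqrt{1-\rho^2a^2}\,Z''.
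\]
The chains \eqref{eq:markov} hold, and the three mutual informations are $\frac12,0,0$. Since $\E[SX_2]=a$ and $\E[SX_3]=\rho a$, a comparison of covariances shows that all three perception losses vanish. The distortions are $2$, $2(1-a)$ and $2(1-\rho^2a^2)$. So the tuple lies in $\RDP$.

Suppose that it is attained with $U_j=\hat X_j$, Gaussian or not. Because $R_2=P_2=0$, the variables $X_2$ and $\hat X_2$ are conditionally independent and identically distributed given $\hat X_1$. By \eqref{eq:markov}, $G_1$ is independent of $(X_1,\hat X_1)$. The Gaussian distortion-rate bound gives $\E[\Var(X_1|\hat X_1)]\ge2^{-2R_1}=\frac12$. Therefore,
\[
\E[(X_2-\hat X_2)^2]=2\,\E[\Var(X_2|\hat X_1)]\ge2\Big(\frac{\rho^2}2+1-\rho^2\Big)=2(1-a^2)>D_2,
\]
a contradiction.\qed

\medskip
The argument in Appendix~B of \citet{S25} matches its inner and outer bounds on $R_2$ by substituting $R_1$ for the mutual information between $X_1$ and its Gaussian reconstruction. This is valid when the two are equal. In the example they are $\frac12$ and $0$. The distortion analysis in Section~4 of that paper optimizes one frame at a time, so the example does not contradict it.

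\step{Proof of Theorem~\ref{thm:gauss}}
The first two steps follow \citet{S25}. Part (i) uses the idea of universal representations (\citealp{ZQCK21}; \citealp[Theorem~6]{S23}). Part (ii) is a cumulative form of the sum-rate arguments of \citet{MI11} and \citet{SH26}. We use the conditional entropy power inequality (EPI) \citep[Chapter~2]{EK11}: if $G\sim\mathcal N(0,q)$ is independent of $(F,U)$ and $F$ is real with finite variance, then
\[
2^{2h(F+G|U)}\ge2^{2h(F|U)}+2\pi e\,q .
\]

\step{Distortion and Perception Constraints}
Let $U^T$ and $\hat X^T$ attain the tuple. Let $(X^T,\tilde X^T)$ be jointly Gaussian with the mean and covariance of $(X^T,\hat X^T)$. The distortions are unchanged. Given any coupling of $P_{\hat X^{j-1}X_j}$ and $P_{\hat X^j}$, the Gaussian law with the same mean and covariance couples $P_{\tilde X^{j-1}X_j}$ and $P_{\tilde X^j}$ at the same cost. So $\tilde X^T$ satisfies \eqref{eq:fidelity}. By \eqref{eq:markov}, $G_j$ is independent of $(X^j,U^j)$. It is thus uncorrelated with $(X^j,\tilde X^j)$, and hence independent of it.

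\step{Rate Constraints}
Define the positive numbers
\[
\Lambda_1=\sigma^2,\qquad \Delta_j=2^{-2R_j}\Lambda_j,\qquad \Lambda_{j+1}=\rho^2\Delta_j+q .
\]
By \eqref{eq:rate}, $h(X_j|U^j)\ge h(X_j|U^{j-1})-R_j$. Alternating this bound with the EPI gives $2^{2h(X_j|U^j)}\ge2\pi e\Delta_j$ for all $j$. The variance $v_j=\Var(X_j|\tilde X^j)$ is the error of the best affine estimate of $X_j$ from $\hat X^j$, and that estimate is a function of $U^j$. Since the Gaussian law maximizes entropy for a given variance,
\begin{equation}\label{eq:variance}
v_j\ge\frac{2^{2h(X_j|U^j)}}{2\pi e}\ge\Delta_j .
\end{equation}

\step{Proof of (i)}
We discard the original $U^T,\hat X^T$ and build new ones, one step at a time. Suppose that $U^{j-1}$ is jointly Gaussian with the source and that
\begin{equation}\label{eq:hyp}
\Var(X_j|U^{j-1})=\Lambda_j,\qquad (\hat X^{j-1},X_j)\eqd(\tilde X^{j-1},X_j).
\end{equation}
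This holds for $j=1$. With $\beta=1-2^{-2R_j}$ and fresh noise $Z_j\sim\mathcal N(0,\beta\Delta_j)$, put
\[
S_j=\beta X_j+(1-\beta)\,\E[X_j|U^{j-1}]+Z_j .
\]
The error $X_j-S_j$ has law $\mathcal N(0,\Delta_j)$. It is uncorrelated with $(U^{j-1},S_j)$, and hence independent of it.

By \eqref{eq:variance}, we may define $\tilde S_j$ as $\E[X_j|\tilde X^j]$ plus independent $\mathcal N(0,v_j-\Delta_j)$ noise. Adding a further independent $\mathcal N(0,\Delta_j)$ to the last coordinate of $(\tilde X^j,\tilde S_j)$ gives the law of $(\tilde X^j,X_j)$. Subtracting $\Delta_j$ from the last variance on both sides of the distributional identity in \eqref{eq:hyp} therefore shows that $(\hat X^{j-1},S_j)\eqd(\tilde X^{j-1},\tilde S_j)$.

Draw $\hat X_j$ from the Gaussian kernel $P_{\tilde X_j|\tilde X^{j-1}\tilde S_j}(\cdot\,|\hat X^{j-1},S_j)$ with fresh randomness, and set $U_j=(S_j,\hat X_j)$. Then \eqref{eq:markov} holds, $(\hat X^j,S_j)\eqd(\tilde X^j,\tilde S_j)$, and $X_j-S_j$ is independent of $U^j$. It follows that
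\[
(\hat X^j,X_j)\eqd(\tilde X^j,X_j),\qquad I(X_j;U_j|U^{j-1})=\frac12\log\frac{\Lambda_j}{\Delta_j}=R_j .
\]
So the constraints of step $j$ hold. Since $G_j$ is independent of $(X_j,U^j)$ and of $(X_j,\tilde X^j)$, we also get \eqref{eq:hyp} for $j+1$. At the end, replace $U_T$ by $\hat X_T$, which cannot increase the last rate.

\step{Proof of (ii)}
The variables $V_j=\tilde X_j$ satisfy \eqref{eq:causal}. Put $R'_j=I(X_j;\tilde X_j|\tilde X^{j-1})$. The construction in Lemma~\ref{lem:forget} then uses Gaussian kernels and attains $(\sR',\sD,\sP)$ with identity maps. Since $\Var(X_{i+1}|\tilde X^i)=\rho^2v_i+q$,
\[
\sum_{i\le j}R'_i=\frac12\log\frac{\sigma^2}{v_j}+\frac12\sum_{i<j}\log\Big(\rho^2+\frac q{v_i}\Big).
\]
The right side is nonincreasing in each $v_i$, and it equals $\sum_{i\le j}R_i$ when $v_i=\Delta_i$ for all $i$. Now \eqref{eq:variance} completes the proof.\qed

\section{Limits of Achievable Tuples}\label{app:closure}

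In this section, we prove Proposition~\ref{prop:closure}. We use Prokhorov's theorem and the fact that the relative entropy $\KL(\cdot\|\cdot)$ on a Polish space is jointly lower semicontinuous under weak convergence \citep{Posner75}.

\step{Lower Semicontinuous Losses}
Take a sequence of achievable tuples that converges to $(\sR,\sD,\sP)$, and a code for each. For each code, define the posteriors $\pi_j=P_{X^T|M^jK}$, with $\pi_0=P_{X^T}$, and put $V_j=(\hat X_j,\pi_j)$. As in \eqref{eq:converse},
\begin{equation}\label{eq:kl}
\E[\KL(\pi_j\|\pi_{j-1})]=I(X^T;M_j|M^{j-1},K)\le\E[\ell(M_j)].
\end{equation}
Since $V^j$ is a function of $(M^j,K)$, all bounded continuous $f$ and $g$ satisfy
\begin{align}
\E\Big[g(V^j)\Big(f(X^T)-\int f\,d\pi_j\Big)\Big]&=0,\label{eq:post}\\
\E\Big[g(V^j,X_j)\big(f(X_{j+1})-\E[f(X_{j+1})|X_j]\big)\Big]&=0,\qquad j<T.\label{eq:next}
\end{align}

The laws of $\hat X_j$ are tight because the distortions are bounded. The laws of $\pi_j$ are tight because $\E[\pi_j]=P_{X^T}$. Indeed, choose compact sets $C_m$ with $P_{X^T}(C_m^c)\le\epsilon4^{-m}$. By Markov's inequality, with probability at least $1-\epsilon$ we have $\pi_j(C_m^c)\le2^{-m}$ for all $m\ge1$, and these conditions define a weakly compact set. So $(X^T,V^T)$ converges in law along a subsequence.

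Identity \eqref{eq:post} passes to the limit because its integrand is bounded and continuous. For \eqref{eq:next}, approximate $x\mapsto\E[f(X_{j+1})|X_j=x]$ in $L^1(P_{X_j})$ by bounded continuous functions. The approximation error is uniform along the sequence because $P_{X_j}$ is fixed, so \eqref{eq:next} passes to the limit too. In the limit, therefore, $\pi_j=P_{X^T|V^j}$ and \eqref{eq:causal} holds. By \eqref{eq:kl} and lower semicontinuity,
\[
I(X_j;V_j|V^{j-1})\le I(X^T;V_j|V^{j-1})=\E[\KL(\pi_j\|\pi_{j-1})]\le R_j .
\]
Lower semicontinuity also gives \eqref{eq:fidelity}, and $\hat X_j$ remains in the closed set $\hat{\mathcal X}_j$. Lemma~\ref{lem:forget} now yields $(\sR,\sD,\sP)\in\RDP$.

\step{Arbitrary Losses}
One frame suffices for a counterexample, since any further frames can be taken constant with $\phi_j\equiv0$. Let $X_1$ be uniform on $\{-1,1\}$. Let $\phi_1$ be $0$ on equal laws and $1$ on unequal laws, except that $\phi_1(P_{X_1},\delta_{1/n})=1/n$ for $n\ge1$. The constant reconstruction $1/n$ achieves $(R_1,D_1,P_1)=(0,1+n^{-2},1/n)$, which tends to $(0,1,0)$. But $(D_1,P_1)=(1,0)$ forces $\hat X_1$ to be uniform on $\{-1,1\}$ with $\Pr(\hat X_1\ne X_1)\le1/4$. By Fano's inequality, every rate in $\mathcal R(1,0)$ is at least $1-H_b(1/4)>0$, where $H_b$ is the binary entropy function.\qed

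\end{document}
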